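# Monotonic and Non-monotonic Criteria for Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which performance criteria require non-monotonic feature selection. We consider criteria that are continuous functions of the linear kernel matrix of the selected features, with a fixed number of examples and with mandatory features allowed. We show that the optimal subsets can be nested on every data set if and only if the criterion is a monotone transform of a linear function of the kernel matrix. For any other criterion, the best single feature can also be the best feature to delete.

A known remedy is to rank features by a quadratic score that depends on the number of required features. Among twice continuously differentiable criteria with nonvanishing gradient, we determine exactly when this remedy suffices. For the concave ones we prove a dichotomy: either a fixed score is already optimal, or every selection pattern occurs on a constant fraction of the features. Mandatory features are not needed in these results if adding a feature never lowers the criterion. For the regularized maximum margin criterion, three examples suffice to force $(1/4-o(1))d^2$ discards along the optimal subsets of $d$ features, which is asymptotically the most that any sequence of subsets can have.

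## 1. Introduction

Most feature selection methods produce a ranking, which the user cuts at the desired length. The problem they address, for a criterion $Q$ and a budget $m$, is

$$\max_S\ Q(K_S)\quad\text{s.t. } |S|=m,\qquad K_S=K_0+\sum_{i\in S}x_ix_i^\top. \tag{1}$$

Here $x_i\in\mathbb R^N$ holds the values of feature $i$ on the $N$ examples, and $K_0\succeq0$ is the kernel matrix of any mandatory features. The labels are part of $Q$. The maximum margin, the ridge regression loss, kernel alignment and the Hilbert–Schmidt independence criterion (HSIC) all have this form. So do their versions with Gaussian or polynomial kernels, since $K_S$ determines all distances and inner products between examples.

Xu et al. (2009) call a method *monotonic* if its selected subsets are nested as $m$ grows, and they show by example that this can be suboptimal. They relax (1), for the margin criterion, to a concave multiple kernel learning problem. They then keep the $m$ features with the largest scores $x_i^\top Ax_i$, where $A$ comes from the relaxation and depends on $m$. This raises two questions. For which criteria is non-monotonic selection necessary? And when is it enough to let the score depend on $m$?

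Earlier work studies particular criteria or gives sufficient conditions. Cover (1974) and Cover and Van Campenhout (1977) constructed anomalous orderings of subsets under the Bayes error. Gärtner et al. (2012) constructed SVMs whose support vectors change exponentially often along the regularization path. Approximation guarantees are known for nested subsets (Hu et al., 2016; Bienkowski et al., 2026) and for rounded relaxations (Askari et al., 2021; Yi & Li, 2026). Quasi-convex objectives have linearly separable optimal partitions (Barnes et al., 1992), and quasi-convexity along edge directions suffices for an extreme point to be optimal (Hwang & Rothblum, 1996); see also Han et al. (2026). The closest characterization we know is in voting theory: a committee scoring rule has nested winners exactly when it is separable (Faliszewski et al., 2018). Those rules are sums over voters, whereas our criteria have no assumed additive structure.

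In this paper we give three characterizations, with $N$ fixed throughout.

* A continuous criterion always has nested optimal subsets exactly when it is *additive*, meaning that $Q(K)=\varphi(\operatorname{tr}AK)$ with $\varphi$ nondecreasing (Theorem 1).
* For a $C^2$ criterion with nonvanishing gradient, budget-dependent quadratic scores suffice exactly when the Hessian is nonnegative along every exchange of two features that is neutral to first order (Theorem 6).
* If such a criterion is concave and not additive, any $n$ subsets of $n$ features can be prescribed at consecutive budgets, using $O(n)$ features in all (Theorem 8). In this concave class, budget-dependent scores are therefore exact only when a fixed score is.

For criteria that never decrease when a feature is added, all three results hold with $K_0=0$ (Theorem 10). The features are arbitrary real vectors and are not normalized.

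Section 2 proves these results. Section 3 applies them to common criteria and gives an explicit construction for the margin criterion. Section 4 concludes.

## 2. Characterizing Criteria via Their Optimal Subsets

We first treat nested subsets, then budget-dependent scores, and then concave criteria. Finally, we remove the mandatory features.

Let $\mathbb S$ be the space of symmetric $N\times N$ matrices, of dimension $D=N(N+1)/2$. It carries the inner product $\langle A,B\rangle=\operatorname{tr}AB$ and the corresponding norm. Let $\mathcal P$ be the open cone of positive definite matrices, and let $[n]=\{1,\dots,n\}$.

A *criterion* is a continuous real function $Q$ on the positive semidefinite cone. An *instance* is a tuple $(K_0;x_1,\dots,x_d)$, and it is *plain* if $K_0=0$. The *relaxation* of (1) maximizes $Q(K(p))$, where $K(p)=K_0+\sum_i p_ix_ix_i^\top$, over $p\in[0,1]^d$ with $\sum_ip_i=m$.

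### 2.1. Nested Optimal Subsets

We call $Q$ *monotonic* if every instance has optimal subsets $S_1\subset S_2\subset\dots\subset S_d$ with $|S_m|=m$. Thus ties may be broken favorably, and the ranking may depend on the whole instance.

**Theorem 1.** *A criterion is monotonic if and only if it is additive. If it is not additive, there is an instance with $d\ge3$ whose unique optimal subsets of sizes $1$ and $d-1$ are $\{1\}$ and $\{2,\dots,d\}$. Their indicator vectors are also the unique solutions of the relaxation at these budgets.*

Since $Q$ need not be differentiable, we use proximal normals to its superlevel sets, a standard tool of nonsmooth analysis (Clarke et al., 1998). Call $P\in\mathcal P$ a *contact point* with *normal* $G$, where $\|G\|=1$, if for some $\rho>0$ the ball

$$\{K:\ \|K-P\|^2+2\rho\langle G,K-P\rangle<0\} \tag{2}$$

lies in $\mathcal P$ and $Q<Q(P)$ on it. This ball has radius $\rho$ and center $P-\rho G$.

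**Lemma 2.** *Let $K_1,K_2\in\mathcal P$ with $Q(K_1)>Q(K_2)$. Every neighborhood of the segment $[K_1,K_2]$ contains a contact point with a normal $G$ such that $\langle G,K_1-K_2\rangle\ge0$.*

*Consequently, let $W\subseteq\mathcal P$ be open and convex. If $W$ has no contact point, then $Q$ is constant on $W$. If all normals in $W$ equal $G$, then $Q$ is a nondecreasing function of $\langle G,K\rangle$ on $W$.*

*Proof.* Let $U=\{Q\ge Q(K_1)\}$. Take a closed ball of small radius $\rho$ around $K_2$ that misses $U$. Slide its center toward $K_1$ until the ball first meets $U$. Let $Z$ be the center at that moment, and let $P\in U$ be a point of the ball. The open ball still misses $U$, so $P$ is a contact point with normal $G=(P-Z)/\rho$. Earlier centers were farther from $P$, which gives $\langle G,K_1-K_2\rangle\ge0$.

The first consequence is immediate. For the second, $\langle G,K_1\rangle<\langle G,K_2\rangle$ now implies $Q(K_1)\le Q(K_2)$ on $W$. Continuity extends this to $\langle G,K_1\rangle=\langle G,K_2\rangle$. ∎

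**Lemma 3.** *If $Q$ is not additive, there are contact points $P\prec P'$ with different normals.*

*Proof.* By Lemma 2 and continuity up to the boundary, there are contact points $P,P'$ with normals $G\ne G'$. Suppose that contact points comparable under $\prec$ always have equal normals. Put

$$W^+(P)=\{K:K\succ P\},\qquad W^-(P)=\{K:0\prec K\prec P\}.$$

By Lemma 2, $Q$ is a nondecreasing function of $\langle G,K\rangle$ on each of these sets.

We may assume $\langle G,P\rangle\neq0$. Otherwise $G$ is indefinite, so $\langle G,V\rangle<0$ for some $V\succ0$. Then $Q(P+sV)<Q(P)$ for small $s>0$, so $Q(P+sV)$ is not constant on $s>0$. Lemma 2 gives a contact point in $W^+(P)\cap\{K:\langle G,K\rangle<0\}$. Its normal is $G$, and we use it in place of $P$.

It follows that $s\mapsto Q(sP)$ is monotone on $(0,\infty)$. It is not constant, because this ray enters the ball (2).

Neither $W^+(P)\cap W^+(P')$ nor $W^-(P)\cap W^-(P')$ contains a contact point. So $Q$ takes constant values $c^+$ and $c^-$ on them. Every ray $\{sK:s>0\}$ in $\mathcal P$ starts in the second set and ends in the first. The ray through $P$ shows that $c^-\ne c^+$. Hence $Q$ is nonconstant on every ray.

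Let $F$ be the closure in $\mathcal P$ of the set of contact points. By Lemma 2, $F$ meets every segment whose endpoints have different values of $Q$. By continuity every ray contains two disjoint such segments, and hence two points of $F$.

If $K_1\prec K_2$ lie in $F$, every contact point near $K_1$ is below every contact point near $K_2$, so all of them have the same normal. We can therefore label each point of $F$ by the common normal of the contact points near it. The label is locally constant on $F$, and points of $F$ on the same ray have the same label. Thus every ray has a label.

Now let $K_\nu\to K\in\mathcal P$, and choose $a,b>0$ with $Q(aK)\ne Q(bK)$. For large $\nu$, the segment $[aK_\nu,bK_\nu]$ contains a point of $F$. A subsequence of these points converges to a point of $F$ on the ray through $K$. Hence the label of the ray through $K$ is a locally constant function of $K$. Since $\mathcal P$ is connected, it is constant, which contradicts $G\ne G'$. ∎

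The next lemma divides the gap between two contact points into features on which their normals disagree.

**Lemma 4.** *Let $G\neq G'$ have unit norm and let $\Delta\succ0$. There are $x,z_1,\dots,z_N\in\mathbb R^N$ and $w_j>0$ such that $\Delta=\sum_jw_jz_jz_j^\top$ and, for all $j$,*

$$z_j^\top Gz_j<x^\top Gx,\qquad z_j^\top G'z_j>x^\top G'x.$$

*Proof.* Put $B_1=G$, $B_2=-G'$ and $q_k(z)=z^\top B_kz$. We need $q_k(z_j)<q_k(x)$ for $k=1,2$.

Every orthonormal basis $(o_j)$ gives a decomposition $\Delta=\sum_jy_jy_j^\top$ with $y_j=\Delta^{1/2}o_j$. A symmetric matrix has constant diagonal in some orthonormal basis, so we can arrange that $q_1(y_j)=\langle B_1,\Delta\rangle/N$ for all $j$ (cf. Sturm & Zhang, 2003).

Suppose first that $\langle B_k,\Delta\rangle\ge0$ for both $k$. Since $\langle B_1,B_2\rangle>-1$, the matrix $\Delta+s(B_1+B_2)$ is positive definite and has positive inner product with both $B_k$ for small $s>0$. Decompose it as above. Every vector in the decomposition has $q_1>0$, and one of them has $q_2>0$. Call that one $x$, and let the $z_j$ be sufficiently small positive multiples of the $y_j$.

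Otherwise, by symmetry, assume $\langle B_1,\Delta\rangle<0$, so that $q_1(y_j)<0$ for all $j$. If $B_2=B_1$, take $x=0$ and $z_j=y_j$. If not, $B_1$ and $B_2$ are linearly independent. Consider $r=q_2/|q_1|$ on $\{q_1<0\}$. Its maximizers, if any, lie in the zero set of a nonzero quadratic form. After a small generic rotation of $(o_j)$, no $y_j$ is a maximizer. Choose $x$ with $q_1(x)=-1$ and $r(x)>\max_jr(y_j)$. Rescale each $y_j$ to a vector $z_j$ with $q_1(z_j)=-1-\delta$. For small $\delta>0$,

$$q_2(z_j)=(1+\delta)r(y_j)<r(x)=q_2(x).\qquad∎$$

*Proof of Theorem 1.* If $Q$ is additive, ranking by $x_i^\top Ax_i$ is optimal at every budget.

Otherwise, take $P\prec P'$ with normals $G\ne G'$ from Lemma 3, and apply Lemma 4 to $\Delta=P'-P$. For small $\varepsilon>0$, put

$$K_0=P-\varepsilon xx^\top,\qquad x_1=\sqrt\varepsilon\,x,\qquad T=(\Delta+\varepsilon xx^\top)^{1/2}\Delta^{-1/2}.$$

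For each $j$, add $n_j=\lceil w_j/\varepsilon\rceil$ copies of the feature $\sqrt{w_j/n_j}\,Tz_j$. Then $K_{\{1\}}=P$ and $K_{\{2,\dots,d\}}=P'$.

Each added feature equals $\sqrt\varepsilon(z_j+o(1))$ as $\varepsilon\to0$. So there are constants $c_1,c_2>0$ such that the matrices $V_i=x_ix_i^\top-x_1x_1^\top$, $i\ge2$, satisfy

$$\|V_i\|\le c_1\varepsilon,\qquad\langle G,V_i\rangle\le-c_2\varepsilon,\qquad\langle G',V_i\rangle\ge c_2\varepsilon. \tag{3}$$

If $\sum_ip_i=1$, then $K(p)-P=\sum_{i\ge2}p_iV_i$. When $s=1-p_1>0$, the expression in (2) is at most $c_1^2\varepsilon^2s^2-2\rho c_2\varepsilon s$. This is negative for small $\varepsilon$, so $Q(K(p))<Q(P)$.

If $\sum_ip_i=d-1$, then $K(p)-P'=-\sum_{i\ge2}(1-p_i)V_i$, and $\sum_{i\ge2}(1-p_i)=p_1$. The same estimate gives $Q(K(p))<Q(P')$ whenever $p_1>0$. ∎

**Remark** Continuity cannot be dropped. For $N\ge2$, the indicator of $\{K\succeq I\}$ is not additive. Yet its optimal subsets can always be nested, by starting the ranking with a smallest subset of value one, if there is any.

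The failure in Theorem 1 persists when the ranking may use a constant fraction of extra features.

**Corollary 5.** *If $Q$ is not additive, there is $\eta>0$ such that, for arbitrarily large $n$, some instance with $n$ features has budgets $m<m'$ with the following property. Whenever $S\subseteq S'$ have sizes within $\eta n$ of $m$ and $m'$, one of the two sets is worse by at least $\eta$ than the optimum at the corresponding budget.*

*Proof.* In Theorem 1, replace each $x_i$ by $k$ copies of $x_i/\sqrt k$, and let $m=k$ and $m'=k(d-1)$. Subsets correspond to points of $[0,1]^d$, and the two optimal values are $Q(P)$ and $Q(P')$. If no $\eta$ worked for all $k$, compactness would give solutions $p\le p'$ of the relaxation at budgets $1$ and $d-1$. But these have $p_1=1$ and $p_1'=0$. ∎

### 2.2. Scores That Depend on the Budget

We call $Q$ *scorable* if, for every instance and budget, there are an optimal subset $S$ and a nonzero $A\in\mathbb S$ with

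$$x_i^\top Ax_i\ge x_j^\top Ax_j\qquad\text{for all } i\in S,\ j\notin S. \tag{4}$$

The matrix $A$ may depend on the instance and the budget in any way. The algorithm of Xu et al. (2009) has this form with $A=(\alpha\circ y)(\alpha\circ y)^\top$, where $y$ is the label vector, $\alpha$ is the dual solution and $\circ$ is the entrywise product.

We call $Q$ *regular* if it is $C^2$ on $\mathcal P$ and its gradient does not vanish there. We write $H[V]$ for the quadratic form of a Hessian $H$.

**Theorem 6.** *A regular criterion is scorable if and only if, for all $K\succ0$ and all $V=uu^\top-vv^\top$ with $u,v\in\mathbb R^N$,*

$$\langle\nabla Q(K),V\rangle=0\quad\Longrightarrow\quad\nabla^2Q(K)[V]\ge0. \tag{5}$$

Condition (5) is the second-order test for quasi-convexity (Crouzeix, 1980), restricted to exchanges of two features. For necessity we use Radon's argument.

**Lemma 7.** *Fix $x_1,\dots,x_{D+2}$. Suppose that for every $R\subseteq[D+2]$, some instance beginning with these features has, at some budget, a unique optimal subset $S$, and $S\cap[D+2]=R$. Then $Q$ is not scorable.*

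*Proof.* The hypothesis consists of finitely many strict inequalities, so it survives small perturbations. Matrices of the form $xx^\top$ affinely span $\mathbb S$, so we may assume that any $D+1$ of the $x_ix_i^\top$ are affinely independent. There are then $c_i$, all nonzero, with $\sum c_i=0$ and $\sum c_ix_ix_i^\top=0$.

Take $R=\{i:c_i>0\}$. If (4) held, with a threshold $\lambda$ between its two sides, then $\sum c_i(x_i^\top Ax_i-\lambda)=0$ would be a sum of nonnegative terms. All $D+2$ matrices would lie in one hyperplane, a contradiction. ∎

We also use a local construction. Fix $K\succ0$, and put $G=\nabla Q(K)$ and $H=\nabla^2Q(K)$. Let $z_1,\dots,z_d$ have a common value $z_i^\top Gz_i=\sigma$, and let $M_S=\sum_{i\in S}z_iz_i^\top$. For $\Theta\in\mathbb S$, the instance with $K_0=K-\varepsilon\Theta$ and $x_i=\sqrt\varepsilon z_i$ satisfies

$$Q(K_S)=Q(K)+\varepsilon\big(\sigma|S|-\langle G,\Theta\rangle\big)+\tfrac12\varepsilon^2H[M_S-\Theta]+o(\varepsilon^2). \tag{6}$$

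Hence, for small $\varepsilon$, a set that uniquely maximizes $H[M_S-\Theta]$ among the sets of its size is the unique optimal subset of that size.

*Proof of Theorem 6. Necessity.* Suppose that (5) fails at $K$ and $V$. With $\xi=(u+v)/\sqrt2$ and $\zeta=(u-v)/\sqrt2$, we have $V=\xi\zeta^\top+\zeta\xi^\top$, $\xi^\top G\zeta=0$ and $H[V]<0$.

We may assume $\sigma=\xi^\top G\xi\ne0$. Indeed, after possibly exchanging $\xi$ and $\zeta$, either $G\xi\ne0$ or $G\zeta=0$. Perturb $\xi$ slightly, and in the first case project $\zeta$ onto the new $(G\xi)^\perp$.

For small $s$, the vector $z(s)=(\xi+s\zeta)\sqrt{\sigma/(\sigma+s^2\zeta^\top G\zeta)}$ satisfies

$$z(s)^\top Gz(s)=\sigma,\qquad z(s)z(s)^\top=\xi\xi^\top+sV+O(s^2).$$

Put $z_i=z(2^i\delta)$ for $i\in[D+2]$. For distinct $S,R$ of equal size, $M_S-M_R=k\delta V+O(\delta^2)$ with $k$ a nonzero integer. So $H[M_S-M_R]<0$ for small $\delta>0$. Taking $\Theta=M_R$ in (6) makes $R$ uniquely optimal, and one $\varepsilon$ works for all $R$. Lemma 7 applies.

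*Sufficiency.* Fix $d$. Call an instance with $K_0\succ0$ *exceptional* if, for some $S$, $i\in S$, $j\notin S$ and $s\in[0,1]$, the matrix $K=K_S+s(x_jx_j^\top-x_ix_i^\top)$ satisfies

$$\nabla Q(K)x_i=\nabla Q(K)x_j=0.$$

Some row of $\nabla Q(K)$ is nonzero. These equations therefore confine $(K,s,x_1,\dots,x_d)$ to finitely many $C^1$ manifolds of codimension two, that is, of dimension $D+Nd-1$. The instance is a polynomial function of this tuple, and instances form a space of dimension $D+Nd$. So exceptional instances have measure zero.

Take a nonexceptional instance with $K_0\succ0$ and an optimal $S$. We claim that $A=\nabla Q(K_S)$ satisfies (4). Otherwise, for some $i\in S$ and $j\notin S$, the function

$$q(s)=Q(K_S+sV),\qquad V=x_jx_j^\top-x_ix_i^\top,$$

has $q'(0)>0$. Since $q(1)\le q(0)$, the derivative $q'$ has a first zero $s^*\in(0,1)$.

Consider the function $(u,v)\mapsto\langle\nabla Q(K_S+sV),uu^\top-vv^\top\rangle$. At $(x_j,x_i)$ its value is $q'(s)$, and its gradient there is nonzero for $s=s^*$. For $s$ slightly below $s^*$, it therefore has a zero within distance $O(q'(s))$ of $(x_j,x_i)$. Applying (5) at that zero gives $q''(s)\ge-c\,q'(s)$ for a constant $c$. Thus $e^{cs}q'(s)$ is positive and nondecreasing just below $s^*$, which contradicts $q'(s^*)=0$.

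An arbitrary instance is a limit of such instances. Along a subsequence, $S$ is constant and $A/\|A\|$ converges. Both optimality and (4) pass to the limit. ∎

### 2.3. Concave Criteria

Concavity of $Q$ is what makes the relaxation a convex program. For regular concave criteria, only the two extreme behaviors occur.

**Theorem 8.** *Let $Q$ be regular, concave and not additive. There is a constant $c$, depending only on $Q$, with the following property. For all $n$ and all $R_1,\dots,R_n\subseteq[n]$, there are an instance with at most $cn$ features and an integer $m_0$ such that, for each $t\in[n]$, the optimal subset of size $m_0+t$ is unique and meets $[n]$ in $R_t$.*

*Proof.* We reduce to a vector subset-sum problem, plant the desired solutions, and remove all other solutions by perturbation.

*Step 1: reduction.* At $K\succ0$, concavity allows us to write $-H[M]=\|TM\|^2$ for a linear map $T$. Let $E=T(G^\perp)$, and let $\pi M$ be the orthogonal projection of $TM$ onto $E$. Since $T-\pi$ vanishes on $G^\perp$, there is $\kappa\ge0$ with

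$$-H[M]=\|\pi M\|^2+\kappa\langle G,M\rangle^2. \tag{7}$$

If $E=\{0\}$ at every $K$, every directional derivative of $\nabla Q$ is a multiple of $\nabla Q$. Then $\nabla Q/\|\nabla Q\|$ is constant and $Q$ is additive. So we can fix $K$ with $r=\dim E\ge1$.

Let $\Gamma$ be a connected component of a nonempty quadric $\{z:z^\top Gz=\sigma\}$ with $\sigma\ne0$. Put $f(z)=\pi(zz^\top)$ and $f(S)=\sum_{i\in S}f(z_i)$. We will find $z_1,\dots,z_d\in\Gamma$ and $\theta\in E$ such that the solutions of $f(S)=\theta$ are exactly $n$ sets $U_t$, with

$$|U_t|=m_0+t,\qquad U_t\cap[n]=R_t.$$

This suffices by (6) and (7), with $\Theta\in G^\perp$ chosen so that $\pi\Theta=\theta$.

*Step 2: adjustable blocks.* The positive multiples of points of $\Gamma$ form an open set, so no nonzero quadratic form vanishes on $\Gamma$. Hence the matrices $zz^\top$ span $\mathbb S$, their differences span $G^\perp$, and $f(\Gamma)$ affinely spans $E$.

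Let $L(z)\subseteq E$ be the image of the differential of $f|_\Gamma$ at $z$. Since $\Gamma$ is connected, these subspaces together span $E$. By analyticity, the conditions $L(z)\ne\{0\}$ and $L(z_1)+\dots+L(z_r)=E$ hold on dense open subsets of $\Gamma$ and $\Gamma^r$, respectively.

Call a tuple of points of $\Gamma$ a *block* if its subspaces $L$ span $E$ and, whenever the tuple is split into two nonempty parts, the spans of the subspaces of the two parts share a nonzero vector. A generic $2r$-tuple is a block, because one part spans $E$ and the other has nonzero span.

The map $(z_i)\mapsto\sum f(z_i)$ is a submersion at these tuples, so their sums cover a ball. Repeating a block several times gives a block, since a split either divides one copy or leaves a whole copy on each side. Hence the sums of blocks of one sufficiently large length cover a ball of any prescribed radius.

*Step 3: planting.* Choose $u_0,\dots,u_r\in\Gamma$ with $L(u_j)\ne\{0\}$ such that the points $v_j=f(u_j)$ are affinely independent. Write $0=\sum\lambda_jv_j$ with $\sum\lambda_j=1$. Define

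$$h_{tj}=\lfloor t\lambda_j\rfloor\ \ (j\ge1),\qquad h_{t0}=t-\sum_{j\ge1}h_{tj},\qquad e_t=\sum_{j\ge0}h_{tj}v_j.$$

Then $\|e_t\|\le\rho:=\sum_j\|v_j-v_0\|$. Fix a length $k$ such that the sums of blocks of length $k$ cover a closed ball of radius $\rho$, with center $b$. These choices do not depend on $n$.

Let $M=n+\max_{t\le n,\,j}|h_{tj}|$, so that $M=O(n)$. Place features $1,\dots,n$ at $u_0$, and place $2M$ further features at each $u_j$. For each $t$, add a block of length $k$ with sum $b-e_t$. There are $O(n)$ features in all.

Let $U_t$ consist of $R_t$, block $t$, and enough of the further features to have exactly $M+h_{tj}$ non-block features at each $u_j$. Then

$$|U_t|=(r+1)M+k+t,\qquad f(U_t)=\theta:=b+M\sum_jv_j.$$

*Step 4: removing other solutions.* Now let all the $z_i$ and $\theta$ vary, subject to $f(U_t)=\theta$ for every $t$. Each equation has its own block, so near the point just constructed these equations define a manifold $\mathcal M$. Its tangent vectors realize all variations $w_i\in L(z_i)$ of $f(z_i)$ and $w\in E$ of $\theta$ that satisfy $\sum_{i\in U_t}w_i=w$ for every $t$.

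Suppose that a set $S$ satisfies $\sum_{i\in S}w_i=w$ for all these variations.

* $S$ splits no block. Otherwise, vary the two parts of that block by opposite nonzero sums and keep everything else fixed.
* $S$ contains exactly one block, say block $t$. To see this, take $w\neq0$ and vary the sum of every block by $w$.
* A non-block feature $i$ lies in $S$ exactly when it lies in $U_t$. To see this, take $w=0$ and $w_i\ne0$, and vary the sum of block $s$ by $-w_i$ for each $s$ with $i\in U_s$.

Thus $S=U_t$. For every other $S$, the function $f(S)-\theta$ has nonzero differential on $\mathcal M$, so locally its zeros lie in a hypersurface. Choose a nearby point of $\mathcal M$ outside these finitely many hypersurfaces. ∎

**Corollary 9.** *For a regular concave criterion, being monotonic, being scorable and being additive are equivalent.*

*Proof.* Additive criteria are scorable. If $Q$ is not additive, let the $R_t$ in Theorem 8 run through all subsets of $[D+2]$ and apply Lemma 7. Theorem 1 gives the remaining equivalence. ∎

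### 2.4. Removing the Mandatory Features

Call $Q$ *increasing* if $K\preceq K'$ implies $Q(K)\le Q(K')$.

**Theorem 10.** *If $Q$ is increasing, the equivalence in Theorem 1, as well as Theorem 6, Theorem 8 and Corollary 9, remain true when only plain instances are allowed. The equivalence in Theorem 1 also remains true for plain instances if, instead, $Q$ is differentiable at $0$ with nonzero gradient.*

*Proof.* Only the constructions need to be changed. Let $Q$ be increasing. Every normal is then positive semidefinite, since otherwise some $P+sbb^\top$ with $s>0$ would lie in the ball (2).

In the proof of Theorem 1, choose a generic decomposition $P=\sum_{k=1}^Nb_kb_k^\top$, so that $b_k^\top Gb_k>0$ and $b_k^\top G'b_k>0$ for all $k$. For small $s>0$,

$$Q(P-b_kb_k^\top)\le Q(P-sb_kb_k^\top)<Q(P),$$

and the same holds with $P'$ in place of $P$.

Replace $K_0$ by the $N$ ordinary features $K_0^{1/2}P^{-1/2}b_k$, which tend to $b_k$ as $\varepsilon\to0$. Consider a subset that omits the $k$th of them. Its value is at most $Q(P'-b_kb_k^\top)+o(1)$. If it has size $N+1$, its value is at most $Q(P-b_kb_k^\top)+o(1)$. So the optimal subsets of sizes $N+1$ and $N+d-1$ contain all the new features. The first must then contain feature $1$, and the second must omit it.

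The instances (6) are handled in the same way, with $K$ in place of $P$. Their features have total kernel $O(\varepsilon)$, so omitting a new feature loses a fixed positive amount. All budgets are shifted by $N$.

Finally, suppose that $Q$ has gradient $G_0\ne0$ at $0$ and is not additive. By Lemma 2, some contact point $P'$ has a normal $G'$ different from $G=G_0/\|G_0\|$. Repeat the construction of Theorem 1 with $\Delta=P'$, $K_0=0$ and $T=I$. The argument at budget $d-1$ is unchanged. At budget $1$, (3) gives

$$Q(x_ix_i^\top)-Q(x_1x_1^\top)=\langle G_0,V_i\rangle+o(\varepsilon)<0.\qquad∎$$

## 3. Examples

Let $y\in\{-1,1\}^N$ contain both labels. Let $e$ be the all-ones vector, let $\tilde y=y-(e^\top y/N)e$, and let $\tau>0$.

### 3.1. Smooth Criteria

Linear HSIC, $\tilde y^\top K\tilde y$, is additive. With a Gaussian kernel of parameter $\gamma>0$, HSIC (Song et al., 2007) becomes

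$$\sum_{a,b}\tilde y_a\tilde y_b\exp\big(-\gamma(K_{aa}+K_{bb}-2K_{ab})\big).$$

Its gradient at $0$ is $2\gamma\tilde y\tilde y^\top$, and for $N\ge3$ the direction of its gradient is not constant. So for $N\ge3$ it is non-monotonic, even on plain instances.

Consider next the ratio $\langle A,K\rangle/(\tau+\langle B,K\rangle)$, with $B\succeq0$ and $A,B$ linearly independent. This is a regularized form of the trace ratio of Nie et al. (2008), who optimize it with budget-dependent scores. It is regular and not additive, and its level sets are hyperplane sections, so (5) holds with equality. It is therefore scorable but not monotonic.

For $N\ge2$, the ridge criterion $-y^\top(K+\tau I)^{-1}y$ and the criterion $\log\det(K+\tau I)$ are regular, concave, increasing and not additive. Theorem 8 applies to both, with plain instances.

### 3.2. The Maximum Margin Criterion

Xu et al. (2009) use $Q=-\omega$, where $C>0$ and

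$$\omega(K)=\max\big\{2e^\top\alpha-(\alpha\circ y)^\top(K+\tau I)(\alpha\circ y):\ y^\top\alpha=0,\ 0\le\alpha\le C\big\}.$$

This criterion need not be $C^2$, but here the subset-sum problem of Theorem 8 can be embedded exactly. Define the number of *discards* of a sequence $S_1,\dots,S_d$ with $|S_m|=m$ as $\sum_m|S_m\setminus S_{m+1}|$. It never exceeds $\sum_m\min(m,d-m-1)\le d^2/4$.

**Theorem 11.** *Fix $N\ge3$, $C,\tau>0$ and labels containing both classes. The following hold for $Q=-\omega$ on plain instances.*

*(a) For any $R_1,\dots,R_n\subseteq[n]$ with $|R_m|=m$, there are $2n$ features whose unique optimal subset of size $m+1$ is $R_m\cup\{n+m\}$ for every $m\in[n]$. In particular, $Q$ is not scorable.*

*(b) For every large $d$, there are $d$ features such that every sequence of optimal subsets has $d^2/4-O(d\log d)$ discards.*

*Proof.* In terms of $b=\alpha\circ y$, the objective is $2y^\top b-b^\top(K+\tau I)b$. The constraints are $e^\top b=0$ and $0\le y_jb_j\le C$.

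Since $y_j\tilde y_j>0$ and $N\ge3$, there is $\beta\perp e$, not parallel to $\tilde y$, with $y_j\beta_j>0$ for all $j$. Scale it so that $(y^\top\beta)\|\beta\|_\infty<C$. For real numbers $a_i$, put

$$v=\frac{\|\beta\|^2}{y^\top\beta}\,\tilde y-\beta\ne0,\qquad x_i=\frac{\tilde y}{y^\top\beta}+a_iv,\qquad\rho_m=\frac{y^\top\beta}{m+\tau\|\beta\|^2}.$$

Then $v^\top\beta=0$ and $x_i^\top\beta=1$. Let $|S|=m\ge1$ and write $a(S)=\sum_{i\in S}a_i$. The point $b=\rho_m\beta$ satisfies the box constraints strictly. Its objective value is $\rho_my^\top\beta$, whatever $S$ is. Half the gradient at this point, projected onto $e^\perp$, is

$$\tilde y-\rho_m(K_S+\tau I)\beta=\rho_m\big(\tau-a(S)\big)v.$$

Hence $\omega(K_S)\ge\rho_my^\top\beta$, with equality exactly when $a(S)=\tau$. By rescaling the $a_i$, any target $\theta>0$ can replace $\tau$. Thus, whenever $a(S)=\theta$ has a solution of size $m$, the optimal subsets of size $m$ are exactly those solutions.

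(a) Take $a_i=2^i$ for $i\le n$, $\theta=2^{n+2}$ and $a_{n+m}=\theta-a(R_m)$. A solution contains exactly one of the last $n$ features, and binary expansion determines its other elements. For large $n$, the sets $R_m\cap[D+2]$ can run through all subsets of $[D+2]$, so Lemma 7 applies.

(b) As in the classical reduction to subset sum (Karp, 1972), a system of integer linear equations in $0/1$ variables is equivalent to one equation, obtained by weighting the equations with powers of a large base.

Take two groups of $n$ features, and let $k_1,k_2$ be the numbers selected from them. Introduce bits $g,s$ and an integer $q\ge0$, and impose

$$k_1+k_2=2q+g,$$
$$k_2\le n(g+s),\qquad n-k_1\le n(g+1-s),$$
$$k_1\le n(1-g+s),\qquad n-k_2\le n(2-g-s).$$

Write $q$ and four slack variables in binary. This uses $h=O(\log n)$ bits in all, including $g$ and $s$. Represent each bit by two features, with an equation saying that exactly one of them is selected. Giving one of these last equations the highest weight makes the target positive.

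For each $j=0,\dots,2n$, the system has solutions of size $j+h$, and they satisfy $k_1+k_2=j$. For even $j$ it forces $k_2=0$ or $k_1=n$, that is, $k_1=\min(j,n)$. For odd $j$ it forces $k_2=\min(j,n)$. The step from $j$ to $j+1$ therefore discards at least $\min(j,2n-1-j)$ features, and these numbers sum to $n(n-1)$.

Take the largest $n$ with $2n+2h\le d$, and exclude any leftover features by further equations. Then $n=d/2-O(\log d)$, which gives the claim. ∎

**Remark** At the budgets used in this proof, the relaxation has no gap, because the lower bound $\rho_my^\top\beta$ also holds for fractional $p$. Its dual solution is $\alpha\circ y=\rho_m\beta$, which gives every feature the same score $\rho_m^2$. So the relaxation finds the optimal value, while its scores say nothing about the optimal subset.

## 4. Conclusion

We have shown that, when mandatory features are allowed, non-monotonic selection is necessary for every continuous kernel criterion that is not additive. Among regular criteria, budget-dependent quadratic scores suffice exactly under condition (5). For regular concave criteria they suffice only in the additive case, and otherwise arbitrary selection patterns occur.

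These are worst-case statements about exact optimality, and they do not exclude good approximations on typical data. Two questions remain open. The first is whether mandatory features can be removed from Theorem 1 for every continuous criterion. The second is how the characterizations change when all features must have the same norm.
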